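\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\oo}{\infty}
\newcommand{\OldestR}{$\mathsf{Oldest}_\mathit{RND}$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\begin{enumerate}}
\newcommand{\ee}{\end{enumerate}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\title[The Robin Hood game with arbitrary memory]
{The Robin Hood game with arbitrary historical memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
In the \emph{Robin Hood} game, the Sheriff brings $s(i)$ labelled bags to a cave on the $i$th day, and Robin takes $r(i)$ bags away the following night. Robin's aim is that no bag stays forever, but he can date only the bags of the last $b(i)$ days.

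Tsaban determined when the random oldest-first strategy wins almost surely, assuming that $i-b(i)$ is nondecreasing. We find the criterion for arbitrary $b$, and the asymptotic number of removed bags in the losing case. We prove his conjecture that this strategy is optimal, for strategies which ignore the labels. With constant memory $k$, the criterion remains optimal among strategies which only compare rational labels if, and only if, $k\le1$. With no memory, it is optimal among all Borel strategies on an uncountable Polish space of labels.
\end{abstract}

\maketitle

\section{The Robin Hood game}\label{intro}

Fix an infinite set $A$ and integer-valued functions $r,s,b$ on $\N=\{1,2,\dots\}$, with $1\le r(i)<s(i)$ and $0\le b(i)\le i$. Round $i$ of the game $RH(r,s,b,A)$ has two parts.
\be
\item During day $i$, the \emph{Sheriff} brings $s(i)$ bags to the cave. They carry distinct labels from $A$ which were not used before.
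\item During night $i$, \emph{Robin} takes $r(i)$ bags away.
\ee
The Sheriff wins if some bag stays in the cave forever, and Robin wins if none does.

On night $i$, the bags from days $1,\dots,i-b(i)$ which are still in the cave are \emph{very old}, and the later days are \emph{remembered}. The \emph{position} consists of the set of labels of the very old bags and, for each remembered day, the set of labels of its bags still in the cave. A \emph{strategy} for Robin assigns to each $i$ and each position a probability distribution on his possible moves, which he samples using fresh coins. The Sheriff sees the whole past, and may also toss coins. A player \emph{wins almost surely} if he wins with probability $1$.

In the strategy \OldestR{}, Robin takes his $r(i)$ bags one at a time. Each is drawn uniformly from the very old bags or, if none is left, from the earliest remembered day which still has a bag in the cave.

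Write
$$S(n)=\sum_{i=1}^n s(i),\qquad R(n)=\sum_{i=1}^n r(i),\qquad M(i)=S(i-b(i)).$$
The cave holds $L(i)=S(i)-R(i)$ bags at the end of night $i$, and $N(i)=L(i)+r(i)$ bags at its start.

The game descends from one of Gale. For deterministic strategies in such games, see \cite{CL,Sc0,Sc1,Sc2,AS}. Gasarch, Golub, and Srinivasan \cite{GGS} proved that for $b\equiv0$, uniformly random removal wins almost surely exactly when $\sum r(i)/N(i)=\oo$. Tsaban \cite{Ts} introduced $b$, the strategy \OldestR{}, and the quantity
$$\tilde L(i)=\max\{0,\ M(i)-R(i-1)\}.$$
His main theorem \cite[Theorem 2.4]{Ts} assumes that $i-b(i)$ is nondecreasing and that $\tilde L(i)>r(i)$ for all large $i$. It asserts that \OldestR{} then wins almost surely if $\sum r(i)/\tilde L(i)=\oo$, and loses almost surely otherwise. We know of no later improvement. His paper ends with three questions: the case of general $b$, the conjecture that \OldestR{} is best among strategies independent of $A$, and the possibility of using boundedly many random bits per night.

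In Section \ref{main} we remove both assumptions, which requires a different series, and determine by how much Robin loses when it converges. Section \ref{best} proves the conjecture for strategies which ignore the labels. Sections \ref{short} and \ref{long} treat strategies which use them. In particular, the conjecture becomes false if comparing labels is counted as independent of $A$. Section \ref{bits} answers the question on random bits when $s/r$ is bounded.

\section{Strategies with arbitrary historical memory}\label{main}

When $i-b(i)$ may decrease, the number of very old bags is in general a random variable, and is not given by $\tilde L(i)$. Nevertheless, the game is decided by the deterministic series
\begin{equation}\label{series}
\sum_{i=1}^\oo\frac{r(i)}{\max\{1,M(i)\}}.
\end{equation}
For $n\in\N$, define
$$\Phi(n)=\sum_{i=1}^\oo\frac{n\,r(i)}{\max\{n,M(i)\}}
=\sum_{i:\,M(i)<n}r(i)+n\sum_{i:\,M(i)\ge n}\frac{r(i)}{M(i)}.$$
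Number the bags $1,2,\dots$ as they arrive, and let $D(n)$ be the number of bags among the first $n$ which are ever removed.

\begin{thm}\label{rand}
Let $r$, $s$, and $b$ be arbitrary, and let Robin use \OldestR{} against any strategy of the Sheriff.
\be
\item If the series \eqref{series} diverges, then Robin wins almost surely.
\item If it converges, then $\Phi(n)=o(n)$, and almost surely
$$\lim_{n\to\oo}\frac{D(n)}{\Phi(n)}=1.$$
In particular, almost surely the bags which stay forever have density $1$, and the Sheriff wins.\footnote{In \cite{Ts}, an almost sure win for the Sheriff means that the survival probabilities of the individual bags have supremum $1$. This follows too, since $\E D(n)/n\to0$ by bounded convergence.}
\ee
\end{thm}
\begin{proof}
(1) This half follows the argument of \cite{GGS,Ts}. There are countably many bags, so it suffices to consider one bag $x$, from day $d$ say. Suppose that $i-b(i)<d$ for infinitely many $i$. On each such night on which $x$ is present, Robin removes one of the first $S(d)$ bags. Hence $x$ cannot stay forever.

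Otherwise, there is $i_0$ such that on each night $i\ge i_0$ the bag $x$, if present, is one of at most $M(i)$ very old bags. Its probability of staying forever is then at most
$$\prod_{i\ge i_0}\left(1-\min\left\{1,\frac{r(i)}{M(i)}\right\}\right)=0.$$

(2) Convergence implies that $M(i)\to\oo$. By dominated convergence $\Phi(n)/n\to0$, and by monotone convergence $\Phi(n)\to\oo$. Also, $0\le\Phi(n+1)-\Phi(n)\le\Phi(1)$. Let $n_j$ be the least $n$ with $\Phi(n)\ge j^2$. Then $n_j\to\oo$ and
\begin{equation}\label{ratio}
\Phi(n_{j+1})/\Phi(n_j)\to1.
\end{equation}

Let $V(i)$ be the number of very old bags at the start of night $i$, and let $U_i(n)$ be the number of bags among the first $n$ which are in the cave at that time. Call night $i$ \emph{regular} if
$$V(i)\ge\max\{M(i)/2,\ r(i)\}.$$
We first bound the number $G(n)$ of bags among the first $n$ which are removed on regular nights.

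Let $X_i(n)$ be the number of bags among the first $n$ removed on night $i$. Given the past, if night $i$ is regular and $M(i)\ge n$, then $X_i(n)$ is hypergeometric with mean
$$\mu_i(n)=\frac{r(i)U_i(n)}{V(i)}\le\frac{2n\,r(i)}{M(i)},$$
and its variance is at most its mean. Let $Z(n)$ be the sum of $X_i(n)-\mu_i(n)$ over all such nights. The sum converges absolutely. Regularity is decided before Robin moves, so the terms are martingale differences, and $\E Z(n)^2\le2\Phi(n)$. Thus $\sum_j\E\bigl(Z(n_j)/\Phi(n_j)\bigr)^2<\oo$, and almost surely
\begin{equation}\label{Z}
Z(n_j)=o(\Phi(n_j)).
\end{equation}
Fix a play satisfying \eqref{Z}. We have $G(n)\le2\Phi(n)+Z(n)$. As $G$ is nondecreasing, \eqref{ratio} gives $G(n)\le3\Phi(n)$ for all large $n$.

We claim that only finitely many nights are irregular. Suppose not. Since $M(i)\to\oo$, there are irregular nights $i$ for which $n=M(i)$ is arbitrarily large and exceeds $M(t)$ for every earlier irregular night $t$. These earlier irregular nights removed at most $\sum_{M(t)<n}r(t)\le\Phi(n)$ bags altogether. Therefore
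$$V(i)\ge n-\Phi(n)-G(n)\ge n-4\Phi(n).$$
Moreover, $r(i)\le\Phi(n)$. As $\Phi(n)=o(n)$, night $i$ is regular if $n$ is large, a contradiction.

It follows that $D(n)=G(n)+O(1)=o(n)$, and that for large $n$ all nights with $M(i)\ge n$ are regular. On these nights,
$$n-D(n)\le U_i(n)\le n,\qquad M(i)-D(M(i))\le V(i)\le M(i).$$
Hence $\mu_i(n)=(1+o(1))\,n\,r(i)/M(i)$ as $n\to\oo$, uniformly in these $i$. On a regular night with $M(i)<n$ we have $X_i(n)=r(i)$. Summing over all nights,
$$D(n)=(1+o(1))\Phi(n)+Z(n)+O(1).$$
By \eqref{Z}, $D(n_j)/\Phi(n_j)\to1$. Monotonicity and \eqref{ratio} complete the proof.
\end{proof}

For instance, if $r\equiv1$, $s(i)=2i$, and $b\equiv0$, then $D(n)\sim2\sqrt n$ almost surely. For later use, note that $R(n)\le\Phi(S(n))$, so that
\begin{equation}\label{LS}
L(n)\sim S(n)\quad\text{whenever \eqref{series} converges.}
\end{equation}

Theorem \ref{rand} contains the main theorem of \cite{Ts}. Indeed, $\tilde L(i)\le M(i)$ always holds. If $i-b(i)$ is nondecreasing and \eqref{series} converges, then $R(i)\le\Phi(M(i))=o(M(i))$ for large $i$, and so $\tilde L(i)\sim M(i)$. Without monotonicity, the earlier series can give the wrong answer.

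\begin{exa}
Let $r\equiv1$ and $s(i)=2i$. Put $b(i)=i-j$ when $i=j^2+j-1$ for some $j\in\N$, and $b(i)=0$ otherwise. Then $\tilde L(i)=2$ in the first case and $\tilde L(i)=i^2+1$ in the second. Thus $\tilde L(i)>r(i)$ for all $i$, and $\sum r(i)/\tilde L(i)=\oo$. But \eqref{series} is at most $2\sum_j1/(j^2+j)$, so \OldestR{} loses almost surely.
\end{exa}

\section{Oldest is best among blind strategies}\label{best}

Call a way of playing \emph{blind} if each night it has the following form. Robin first decides which bags of the remembered days to take, and then draws the rest of his $r(i)$ bags uniformly from the very old ones. The first decision may be random, and we even let it depend on the whole past.

Every strategy which is invariant under permutations of $A$ is blind. Indeed, permuting the labels of the very old bags does not change the position. For blind strategies, \cite[Conjecture 5.1]{Ts} holds at every finite time.

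\begin{thm}\label{couple}
Let $r$, $s$, and $b$ be arbitrary, and let $\sigma$ be blind. A play of \OldestR{} and a play of $\sigma$ can be coupled so that, after every night and for every $d$, \OldestR{} has removed at least as many bags of the first $d$ days as $\sigma$ has.
\end{thm}
\begin{proof}
Let $c(d)$ and $c'(d)$ be the current numbers of bags of the first $d$ days in the cave, in the plays of \OldestR{} and $\sigma$, respectively. We maintain the inequalities $c(d)\le c'(d)$. The Sheriff's moves preserve them.

Put $m=i-b(i)$, and split night $i$ into $r(i)$ single removals. For each removal, draw a fresh uniform $\theta\in(0,1]$, common to both plays. A strategy which is to draw one of $v$ very old bags takes the $\lceil\theta v\rceil$th in order of arrival. Each play then has the correct distribution.

An inequality is in danger only if $c(d)=c'(d)$ and $\sigma$ takes a bag of the first $d$ days. Then $c(d)\ge1$. If $d\ge m$, then \OldestR{} also takes such a bag, by its definition. If $d<m$, then both strategies draw very old bags, and
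$$\lceil\theta c(m)\rceil\le\lceil\theta c'(m)\rceil\le c'(d)=c(d).$$
So \OldestR{} again takes a bag of the first $d$ days.
\end{proof}

Together with Theorem \ref{rand}, this gives the following.

\begin{cor}\label{blind}
Robin has a blind strategy which wins almost surely if, and only if, \eqref{series} diverges. If it converges, then every blind strategy almost surely loses, and satisfies $\limsup_d D(S(d))/\Phi(S(d))\le1$.
\end{cor}

\section{When labels do not help}\label{short}

If $A=\N$, then Robin wins by always taking the smallest labels. Thus any extension of Corollary \ref{blind} to strategies which read the labels needs some hypothesis. We give two such extensions.

Let $b\equiv0$. For a list $x=(x_1,\dots,x_{N(i)})$ of the labels in the cave, let $p_i(x,J)$ be the probability that Robin takes $\{x_u:u\in J\}$ on night $i$. If $A$ is a Polish space, call the strategy \emph{Borel} when each $p_i(\cdot,J)$ is a Borel function. The next theorem shows that no Borel strategy improves on the criterion of \cite{GGS}.

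\begin{thm}\label{borel}
Assume that $b\equiv0$, $A$ is an uncountable Polish space, and \eqref{series} converges. Then against each Borel strategy of Robin, the Sheriff has a random strategy which wins almost surely.
\end{thm}

In a related game where labels may be reused, the adding player can simply put back what was removed \cite[1B(b)]{Fr}. Our Sheriff is not allowed to do this, but he can imitate it.

\begin{proof}
Since $A$ contains a Cantor set, we may assume that $A=\{0,1\}^\N$, with the fair coin measure. Let $\lambda$ be the product measure on $A^\N$. Put
$$H(i)=\max_{t\le i}N(t),\qquad C_i=2^{H(1)+\dots+H(i)},\qquad C_0=1.$$
Call $i$ a \emph{record} if $N(i)=H(i)$. There are infinitely many records, and $\sum r(i)/H(i)<\oo$ by \eqref{LS}.

Let $q_i(x,J)$ be the conditional expectation of $p_i(x,J)$, for uniform $x\in A^{N(i)}$, given the first $\ell_i$ digits of each coordinate of $x$. By martingale convergence, we can choose $\ell_1<\ell_2<\cdots$ so that
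\begin{equation}\label{approx}
\int\sum_J|p_i(x,J)-q_i(x,J)|\,dx\le2^{-i}/C_i.
\end{equation}
Like $p_i$, the rule $q_i$ does not depend on the order in which the labels are listed.

\smallskip\noindent\emph{The Sheriff's strategy.}
He imagines the cave as having slots $1,2,\dots$, and keeps a sequence $z=(z_u)\in A^\N$, initially drawn from $\lambda$. On day $i$ he fills a uniformly random set of $s(i)$ vacant slots among $1,\dots,H(i)$, giving a new bag in slot $u$ the label $z_u$. After night $i$, he \emph{refreshes} each slot $u$ just vacated, replacing all but the first $\ell_i$ digits of $z_u$ by fresh random digits. The labels of two different bags agree, from some digit on, with two independent uniform sequences. So almost surely no label is repeated.\footnote{On the exceptional null event, he may use any unused label.} At the start of a record night $i$, the occupied slots are exactly $1,\dots,H(i)$.

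Whatever Robin does, the law of $z$ at the start of night $i$ is at most $C_{i-1}\lambda$. This follows by induction and a union bound, since refreshing a fixed set of slots preserves $\lambda$, and at most $2^{H(i)}$ sets can be vacated on night $i$. A further union bound, over the set of occupied slots, shows that the labels in the cave at the start of night $i$, listed by slots, have density at most $C_i$.

\smallskip\noindent\emph{A modified play.}
Fix a record $j$, and let Robin use $p_i$ for $i<j$ and $q_i$ for $i\ge j$. We claim that the Sheriff wins this play almost surely. From night $j$ on, the play depends only on the value of $z$ at the start of that night and on fresh coins. By absolute continuity, we may therefore assume that this value has law $\lambda$.

On night $i$, call the first $\ell_i$ digits of the $z_u$ their \emph{heads}, and the remaining digits their \emph{tails}. We show that at the start of each night $i\ge j$, the sequence $z$ has law $\lambda$, and its tails are independent of the pair consisting of the heads and the set of occupied slots. This holds for $i=j$, where the occupied set is not random. Robin's move on night $i$ and the choice of slots on day $i+1$ depend only on that pair and on fresh coins. Hence the tails, refreshed or not, remain uniform and independent of the heads and the new occupied set. Since $\ell_{i+1}>\ell_i$, the assertion follows for $i+1$.

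Now let $i\ge j$, and let $t$ be the last record with $t\le i$. Then $H$ is constant on $[t,i]$. At the start of night $t$, the slots $1,\dots,H(i)$ are all occupied and $z$ has law $\lambda$. From then through night $i$, the rules of both players are invariant under permutations of these slots. So each of these slots is vacated on night $i$ with the same probability, namely $r(i)/H(i)$.

Consequently, the bag occupying slot $1$ on a record night $j'\ge j$ is ever removed with probability at most $\sum_{i\ge j'}r(i)/H(i)$. This tends to $0$ as $j'\to\oo$, which proves the claim.

\smallskip\noindent\emph{The actual play.}
Run the actual and modified plays together. As long as they agree, use the same coins for the Sheriff and a maximal coupling of Robin's moves. By \eqref{approx} and the density bound, they first differ on night $i\ge j$ with probability at most $2^{-i}$. So the Sheriff wins the actual play with probability at least $1-2^{1-j}$. His strategy does not depend on $j$, which can be arbitrarily large.
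\end{proof}

Now let $A$ be linearly ordered. The \emph{rank} of a bag in a set of bags is its place when they are listed by increasing label. If no set is named, we mean the whole cave. In a \emph{comparison strategy}, the distribution of the set of ranks removed on night $i$ depends only on $i$ and on the sets of ranks held by the bags of the individual remembered days. The same comparison strategy can be used for every linearly ordered $A$.

\begin{thm}\label{one}
Assume that $b(i)\le1$ for all $i$, $A=\Q$, and \eqref{series} converges. Then the Sheriff has a random strategy which wins almost surely against every comparison strategy.
\end{thm}
\begin{proof}
On day $i$, the Sheriff arranges $1,\dots,N(i)$ in a cycle and picks a uniformly random arc $I_i$ of $s(i)$ elements. He labels the new bags so that their set of ranks is $I_i$, which is possible in $\Q$. Let $J_i$ be the set of ranks Robin removes. Since $b(i)\le1$, the pair $(I_i,J_i)$ is independent of the earlier play. If $b(i)=0$, then $J_i$ is also independent of $I_i$.

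For $i\ge2$, put $\epsilon_i=r(i)/L(i-b(i))$. By \eqref{LS}, $\sum\epsilon_i<\oo$. Fix $d$, and let $x$ be a uniformly random bag among those in the cave after night $d$. For $i\ge d$, let
$$c_i=L(i)\cdot\max_v\Pr(x\text{ is present and has rank }v\text{ after night }i).$$
Thus $c_d=1$. Let $i>d$, and call the bags from before day $i$ \emph{earlier}. Given $(I_i,J_i)$, each particular rank outside $I_i$ is held by $x$ at the start of night $i$ with probability at most $c_{i-1}/L(i-1)$.

The bag of rank $v$ after night $i$ began that night with a rank in $\{v,\dots,v+r(i)\}$, determined by $J_i$. The ranks of the earlier bags form a uniformly random arc of length $L(i-1)$, which meets this set with probability at most $(L(i-1)+r(i))/N(i)$. If $b(i)=0$, then by independence the bag in question is an earlier one with probability exactly $L(i-1)/N(i)$. As $L(i)\le N(i)$, for either value of $b(i)$ we obtain
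$$c_i\le c_{i-1}(1+\epsilon_i).$$

The expected number of earlier bags removed on night $i$ is at most $r(i)$, and equals $r(i)L(i-1)/N(i)$ if $b(i)=0$. In both cases, $x$ is removed on night $i$ with probability at most $c_{i-1}\epsilon_i$. So Robin wins with probability at most
$$\sum_{i>d}c_{i-1}\epsilon_i\le\prod_{i>d}(1+\epsilon_i)-1,$$
which tends to $0$ as $d\to\oo$.
\end{proof}

\section{When labels help}\label{long}

The bound $1$ in Theorem \ref{one} is sharp. With two days of memory, Robin can use his removals to leave himself messages. Coding information into moves is familiar in Gale's game; see, e.g., \cite{Sc0}. The difficulty here is that the Sheriff chooses the order pattern in which the message has to be written. We show that a complicated pattern can carry a message, while a simple pattern can itself be described in a message on the next night.

The following lemma is an instance of the colouring argument of Erd\H{o}s and Lov\'asz \cite{EL}.

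\begin{lem}\label{code}
Let $C$, $\ell$, and $K\ge2$ be positive integers with
\begin{equation}\label{lll}
e\,C\,K^2\ell^2\exp\left(-\tbinom K2/C\right)\le1.
\end{equation}
The vectors in $(\N\cup\{0\})^\ell$ can be coloured with $C$ colours so that each vector with at least $K$ nonzero coordinates can be turned into a vector of any prescribed colour, by subtracting $1$ from two of these coordinates.
\end{lem}
\begin{proof}
Vectors with different coordinate sums can be treated separately, so only finitely many are involved at a time. Colour them independently and uniformly. For a vector $g$ with at least $K$ nonzero coordinates, fix $K$ of them. Subtracting $1$ from two of these gives $\binom K2$ distinct vectors. The bad event that these vectors miss some colour has probability at most $p=C\exp(-\binom K2/C)$.

Each vector arises in this way from at most $\binom\ell2$ vectors $g$. So each bad event is mutually independent of all the others except at most $\Delta$ of them, where $\Delta+1\le K^2\ell^2$. The Local Lemma \cite[Corollary 5.1.2]{ASp} states that all bad events can then be avoided if $ep(\Delta+1)\le1$. This holds by \eqref{lll}.
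\end{proof}

By \emph{constant memory $k$} we mean $b(i)=\min\{i,k\}$.

\begin{thm}\label{two}
Let the memory be a constant $k\ge2$, and let $\delta_1,\delta_2,\dots$ be positive reals. There are functions $r,s$ with $r(i)/M(i)\le\delta_i$ for all $i>k+2$, and a deterministic comparison strategy which wins every play of $RH(r,s,b,A)$, for every linearly ordered $A$.
\end{thm}
\begin{proof}
Divide the rounds into consecutive \emph{phases} of $k+2$ rounds each. Choose positive integers $E_1<E_2<\cdots$ such that $2/E_{j-1}\le\delta_i$ whenever $i$ is in phase $j\ge2$.

Suppose that $r,s$ are defined before phase $j$, which consists of the rounds $a,\dots,a+k+1$. Put $u=a+k-1$, so that its last three rounds are $u,u+1,u+2$. Write
$$E=E_j,\qquad W=S(a-1)+1,\qquad B=2^{4KE},\qquad n=WEB,$$
where $K\ge k$ is so large that \eqref{lll} holds for $C=2^{2WE}$ and $\ell=2n$. Such a $K$ exists, since $C$ does not depend on $K$ and $\log\ell$ is linear in $K$. Fix a colouring as in Lemma \ref{code}, whose colours are the subsets of $\{1,\dots,2WE\}$. Define
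\begin{gather*}
s(a)=n,\qquad s(a+1)=6KEn,\\
r(u)=2,\qquad r(u+1)=WB,\qquad r(u+2)=6Kn.
\end{gather*}
The remaining values in the phase are $r(i)=1$ and $s(i)=r(i)+1$. As $u+1>a+1$, we have $r(i)<s(i)$ throughout.

Since $M(u+1)\ge s(a)$ and $M(u+2)\ge s(a+1)$, we have $r(i)/M(i)\le1/E_j$ on the last two nights of the phase. On its other nights $r(i)\le2$ and, if $j\ge2$, then $M(i)\ge s(a-k-2)\ge E_{j-1}$. This proves the required bounds.

We now describe how Robin removes, by the end of the phase, all bags from before day $a$. If an instruction names fewer than $r(i)$ bags, he completes his move with the smallest other bags. If there is no instruction, or it cannot be carried out, he takes the $r(i)$ smallest bags. The \emph{$w$-blocks} are the intervals $\{(v-1)w+1,\dots,vw\}$, indexed by $v\in\N$.

Let $X$ be the set of bags of days $\le a$ which are in the cave at the start of night $u$, and let $T\subseteq X$ consist of those of days $<a$. Then $|T|<W$ and $|X|+1\le W+n\le2n$. Let $Y$ denote the current set of bags of day $a+1$. The labels of $X$ cut $A$ into $|X|+1$ gaps. The \emph{gap vector} lists the numbers of bags of $Y$ in these gaps, padded with zeros to length $2n$.

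\smallskip\noindent\emph{Night $u$.}
The set of very old bags is $T$, and days $a$ and $a+1$ are remembered. Robin finds the set $\alpha$ of indices of the $B$-blocks containing the ranks, in $X$, of the members of $T$. Since $2n=2WE\cdot B$, the set $\alpha$ is a colour. If the gap vector has at least $K$ nonzero coordinates, he removes two bags of $Y$ so that the new gap vector has colour $\alpha$. Otherwise, he removes the two smallest bags of $Y$.

\smallskip\noindent\emph{Night $u+1$.}
The set of very old bags is now $X$, and day $a+1$ is still remembered. So Robin sees the gap vector.

If it has at least $K$ nonzero coordinates, then this was also so at the start of the previous night, and its colour is $\alpha$. He removes the bags of $X$ whose ranks in $X$ lie in the $B$-blocks indexed by this colour. There are at most $WB=r(u+1)$ of them, and they include $T$.

Otherwise, the ranks of $X$ in $X\cup Y$ form at most $K$ intervals, each of length at most $2n$. Robin extends each interval by $n$ places to the left, stopping at $1$. Let $\beta$ be the set of indices of the $3n$-blocks which meet the extended intervals. Then $|\beta|\le2K$. Since $|X\cup Y|\le4KE\cdot3n$, we have $\beta\subseteq\{1,\dots,4KE\}$, and so
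$$t=\sum_{v\in\beta}2^{v-1}<B\le r(u+1).$$
He removes the $t$ smallest bags of day $u+1$ and the $r(u+1)-t$ smallest bags of $Y$. This is possible, since $s(u+1)>t$ and $|Y|\ge6KEn-k\ge n\ge r(u+1)$. Each rank in $X\cup Y$ drops by at most $n$. Thus the new ranks of $X$ in $X\cup Y$ lie in the $3n$-blocks indexed by $\beta$.

\smallskip\noindent\emph{Night $u+2$.}
Day $u+1$ is remembered, because $k\ge2$. Robin counts how many of its $s(u+1)$ bags are missing, and decodes a set of indices from the binary digits of this number. He removes the very old bags whose ranks, among the very old bags, lie in the $3n$-blocks with these indices.

If the first case occurred on night $u+1$, then $T$ is already gone, and this move is immaterial. In the second case, the decoded set is $\beta$ and the set of very old bags is $X\cup Y$. The instruction then names at most $2K\cdot3n=r(u+2)$ bags, including all of $X$.

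\smallskip
Each instruction uses only the number of the night and the order pattern of the current position. Every bag is removed by the end of the phase following its arrival, so Robin wins.
\end{proof}

Taking $\delta_i=2^{-i}$, and using Theorems \ref{rand} and \ref{one}, we obtain the following.

\begin{cor}
For constant memory $k$, the following are equivalent.
\be
\item For all $r,s$, if some comparison strategy wins almost surely against every Sheriff in $RH(r,s,b,\Q)$, then so does \OldestR{}.
\item $k\le1$.
\ee
\end{cor}

\section{Few random bits}\label{bits}

Say that a strategy \emph{uses $h$ bits} if its move on each night $i$ is determined by $i$, the position, and $h$ fresh fair bits.

\begin{prop}\label{few}
Let $h\ge0$ be an integer.
\be
\item If $s(i)<2^hr(i)$ for all $i$, then a comparison strategy using $h$ bits wins almost surely against every Sheriff, for every $b$ and every linearly ordered $A$.
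\item If $s(i)\ge2^hr(i)$ for all $i$, $b\equiv0$, and $A=\Q$, then the Sheriff can surely defeat each comparison strategy using $h$ bits.
\ee
\end{prop}
\begin{proof}
(1) Divide the nights into consecutive \emph{sweeps}. For a sweep starting on night $d$, define
$$f(d)=N(d)-2^hr(d),\qquad f(i)=f(i-1)+s(i)-2^hr(i)\quad(i>d).$$
These integers strictly decrease, and the sweep ends on the first night with $f(i)\le0$. The \emph{window} of night $i$ is the set of ranks $v\le N(i)$ with $f(i)<v\le f(i)+2^hr(i)$. It does not depend on the play. Robin covers it by $2^h$ sets of $r(i)$ ranks each, and removes one of these sets, chosen uniformly.

No bag is above the window on the first night of a sweep, and none is below it on the last. A rank grows by at most $s(i)$ on day $i$. So within a sweep, a bag below the window on night $i-1$ is not above it on night $i$. Hence a bag which stays forever is in the window infinitely often. Each time, it is removed with conditional probability at least $2^{-h}$.

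(2) At most $2^hr(i)\le s(i)$ ranks have a positive probability of being removed on night $i$, and they depend only on $i$. Fix a bag left after night $1$. On each later day $i$, the Sheriff can give it any of $s(i)+1$ different ranks, by choosing how many new labels lie below it. He chooses a rank which cannot be removed.
\end{proof}

Thus, for constant $r$ and $s$, the least number of bits with which a memoryless comparison strategy on $\Q$ wins almost surely against every Sheriff is exactly $\lfloor\log_2(s/r)\rfloor+1$.

\section{Open problems}

Comparison strategies on the real line are Borel. So for Borel strategies, Theorems \ref{borel} and \ref{two} leave just one constant memory undecided.

\begin{prob}
Does Theorem \ref{borel} hold for $b\equiv1$?
\end{prob}

By Theorem \ref{two}, no rate of convergence of \eqref{series} suffices to defeat all comparison strategies when $k\ge2$.

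\begin{prob}
For constant memory $k\ge2$, characterize the pairs $r,s$ for which some comparison strategy on $\Q$ wins almost surely against every Sheriff.
\end{prob}

\end{document}
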